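# How Many Experts Does Strong Adaptivity Need? Optimal Ensembles for Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly adaptive methods, including recent online conformal predictors, cope with distribution shift by running about $\log T$ copies of a base learner, called experts, over $T$ rounds. We determine what can be achieved with any given number $k$ of experts. Suppose the base learner has regret at most $\sqrt{Dn}$ after $n$ rounds. We construct an ensemble of $k$ experts with random lifetimes whose expected regret on every interval $I$ is $\tilde{\mathcal O}\big((T/D)^{1/(4k)}\sqrt{D|I|}\big)$, and we prove that this is optimal up to logarithmic factors for every $k$. For deterministic ensembles the optimal exponent is $1/(2k+2)$. The lower bound nearly survives when ensembles are replaced by arbitrary algorithms: on an explicit set prediction problem, no randomized algorithm with the memory of $k$ experts has an exponent below $1/(4k+2)$. In particular, turning regret $\sqrt n$ into interval regret $\tilde{\mathcal O}(\sqrt{|I|})$ takes $\Theta(\log T/\log\log T)$ experts. In conformal prediction, coverage on every interval can be added without further experts.

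## 1 Introduction

Conformal prediction turns the output of a model into a set that contains the true label with a prescribed probability (Vovk et al., 2005). When the data distribution changes over time, a good average over the whole horizon can hide long periods of poor predictions. A more informative goal is strongly adaptive regret, which requires the learner to compete with the best fixed decision on every time interval (Daniely et al., 2015).

The standard way to reach this goal is an ensemble. Copies of a base learner are started at different times, retired according to a schedule, and combined by a master algorithm. The multi-model conformal predictor SAMOCP of Hajihashemi and Shen (2024) keeps up to $g\lfloor\log_2t\rfloor$ such experts at time $t$, where $g$ is chosen by grid search. Every live expert has to be stored and updated, which is expensive when experts contain many models or train their own. This raises three questions. How many experts are needed? How should their lifetimes be chosen? Could an algorithm that is not an ensemble avoid the cost? This paper answers them for general base learners with square-root regret.

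**Related work:** Gibbs and Candès (2021) introduced online adjustment of the miscoverage level. Bhatnagar et al. (2023) brought strongly adaptive ensembles to conformal prediction. Hajihashemi and Shen (2024) extended them to several models, and later reduced the number of models considered in each round (Hajihashemi and Shen, 2026).

Ensembles of logarithmic size go back to Willems and Krom (1997) and Hazan and Seshadhri (2009). They attain interval regret $\mathcal O(\sqrt{|I|\log T})$ (Jun et al., 2017) and remain the basis of current methods (Zhang et al., 2025). György et al. (2012) and Zhang et al. (2018) trade regret against ensemble size using fixed schedules.

The closest work is that of Lu and Hazan (2022), who single out the overhead of the ensemble as the main open problem of the area. They obtain regret $\tilde{\mathcal O}(|I|^{(1+\varepsilon)/2})$ with $\mathcal O(\varepsilon^{-1}\log\log T)$ experts. Their negative result concerns the recursion used in their analysis and does not apply to arbitrary algorithms. Srinivas et al. (2022) and Peng and Rubinstein (2023) prove memory lower bounds for static regret with expert advice. Here the question is how much more memory adaptivity needs than static regret.

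**Contributions.**

**I)** We give an ensemble with random lifetimes whose interval regret exceeds that of a freshly started learner by a factor $\tilde{\mathcal O}((T/D)^{1/(4k)})$. We prove a matching lower bound for all randomized ensembles of size $k$ (Theorems 2 and 3).

**II)** We show that the best exponent for deterministic ensembles is $1/(2k+2)$ (Theorem 1). Thus $k$ experts with random lifetimes do the work of $2k-1$ deterministic ones.

**III)** We prove a lower bound for all randomized algorithms with bounded memory (Theorem 4). At the level of exponents, no general method saves more than one expert over our construction. The bound also shows that the ensemble sizes of the standard logarithmic schedule and of Lu and Hazan (2022) have optimal order for their respective goals (Corollary 1).

## 2 Preliminaries

A learning problem consists of a set of actions, a class $\mathcal H$ of comparator actions, a set of examples, and a loss $\ell(w,z)\in[0,1]$. An action may be a prediction rule or a distribution over rules, in which case $\ell$ is the expected loss. The sequence $z_1,\dots,z_T$ is arbitrary but fixed in advance, and $\ell_t(w):=\ell(w,z_t)$.

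Throughout, $T\ge4$ and $1\le D\le T$ are integers and $L:=\lceil\log_2T\rceil$. The letters $c,C$ denote positive absolute constants, and $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$.

A *base learner* is a deterministic algorithm whose actions $w_t$, chosen before $z_t$ is received, satisfy
$$\sum_{t=1}^n\big(\ell_t(w_t)-\ell_t(h)\big)\le\sqrt{Dn}\tag{1}$$
for every sequence, every $n\le T$ and every $h\in\mathcal H$. An *expert* is a copy of the base learner that receives all examples from the round it is started until it is retired. Its *age* is $1$ in its first round.

An *ensemble of size $k$* keeps at most $k$ experts alive. Before each round it may retire experts and start new ones, and it chooses a distribution over the live experts. It then observes their losses and incurs their weighted average $\hat\ell_t$. Its decisions may depend on all losses observed so far and, unless the ensemble is *deterministic*, on random bits.

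The *overhead* of an algorithm is the smallest $K$ such that
$$\mathbb E\sum_{t\in I}\big(\hat\ell_t-\ell_t(h)\big)\le K\sqrt{D|I|}$$
for every sequence, every interval $I\subseteq[T]$ and every $h\in\mathcal H$. It compares the algorithm with the guarantee of an expert started exactly at the beginning of $I$. Let $K_k^{\rm rand}$ and $K_k^{\rm det}$ be the best overheads that randomized and deterministic ensembles of size $k$ can guarantee for all problems and base learners.

Our ensembles combine $k$ loss sequences $v_t^1,\dots,v_t^k\in[0,1]$ with a standard master, built from Prod (Cesa-Bianchi et al., 2007) and weight sharing (Herbster and Warmuth, 1998). For $j\in[k]$ and $\eta\in\{2^{-1},\dots,2^{-L}\}$, set $u_1^{j,\eta}=1$ and
$$p_t^j\propto\sum_\eta\eta\,u_t^{j,\eta},\qquad u_{t+1}^{j,\eta}=u_t^{j,\eta}\Big(1+\eta\big(\langle p_t,v_t\rangle-v_t^j\big)\Big)+1.\tag{2}$$

**Lemma 1.** *For every interval $I$ and every $j\in[k]$,*
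$$\sum_{t\in I}\big(\langle p_t,v_t\rangle-v_t^j\big)\le3\sqrt{|I|\ln\big(kL(T+1)\big)}.$$

All proofs are in Appendix A. For the upper bounds we assume that $T$ is a power of two and that $k\le L$. Padding the sequence and leaving extra experts unused changes only constants. An interval is *dyadic* if it has the form $\{i2^s+1,\dots,(i+1)2^s\}$.

## 3 Methodology

Subsection 3.1 treats deterministic ensembles, and Subsection 3.2 develops the optimal randomized one. Subsection 3.3 extends the lower bound to arbitrary algorithms, and Subsection 3.4 adds coverage.

### 3.1 Ensembles with Deterministic Lifetimes

The usual geometric schedule adapts directly to a budget of $k$ experts. Put $\rho=(T/D)^{1/(k+1)}$, restart the $j$th expert every $\lfloor D\rho^j\rfloor_2$ rounds, and combine the experts by (2). Its analysis is routine. The new part of the next theorem is that no deterministic rule has a better exponent, even if it reacts to the observed losses (see Appendix A.2).

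**Theorem 1.** *For every $k\ge1$,*
$$\tfrac14\,(T/D)^{\frac1{2k+2}}\le K_k^{\rm det}\le C\Big((T/D)^{\frac1{2k+2}}+\sqrt{(\ln T)/D}\Big).$$

### 3.2 Ensembles with Random Lifetimes

The **RA**ndom **L**ifetime **E**nsemble (RALE) has $k$ levels. Each level holds one expert, its *anchor*. Level $1$ follows its anchor, and level $j\ge2$ mixes its anchor with level $j-1$. Let $v_t^j$ be the loss of level $j$.

The design has two ingredients. First, the lower levels occasionally receive an unusually long lifetime, which lets them exploit weak signals that the anchor is missing. Second, an anchor is replaced early only after the mixture has beaten it by its entire regret bound. Such a replacement adds no regret against any comparator. Randomly scheduled tests at several time scales are also used for non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021). There the short tests are the rare ones, whereas here the long ones are.

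Level $j-1$ is restarted on consecutive intervals, called *children*. On a child $J$, level $j$ uses the asymmetric mixing rule of Even-Dar et al. (2008) and Sani et al. (2014). Let $a_t$ be the loss of its anchor and $\eta=\min\{1/2,\sqrt{\ln T/|J|}\}$. Starting from $u=T^{-2}$ in the first round of $J$, set
$$v_t^j=\frac{a_t+u_tv_t^{j-1}}{1+u_t},\qquad u_{t+1}=u_t\big(1+\eta(a_t-v_t^{j-1})\big).\tag{3}$$
The *profit* on $J$ is $\pi_J:=\sum_{t\in J}(a_t-v_t^j)$.

---

**Algorithm 1:** $\mathrm{Block}(j,B,\kappa)$

**Require:** a level $j$, a parameter $\kappa\ge1$, and a dyadic interval $B$ with $|B|=\lfloor D\kappa^{4j-2}\rfloor_2$.

1. Start an anchor. If $j=1$, follow it throughout $B$ and go to step 5.
2. Set $\mu=\lfloor D\kappa^{4j-6}\rfloor_2$ and mark every dyadic subinterval of $B$ of length $\mu$.
3. For $i\ge1$, mark each dyadic subinterval of length $2^i\mu$ independently with probability $2^{-i/2}/L$. The maximal marked intervals partition $B$ and are its children.
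4. For each child $J$ in order, with $|J|=2^i\mu$:
   - Run $\mathrm{Block}\big(j-1,J,2^{i/(4j-6)}\kappa\big)$ alongside the anchor and mix the two by (3).
   - At the end of $J$, replace the anchor by a new expert if the total profit since its start is at least $\sqrt{D|B|}$.
5. Retire the anchor at the end of $B$.

---

**Algorithm 2:** RALE

1. Set $\kappa_k=(T/D)^{1/(4k)}$ and cut $[T]$ into dyadic intervals of length $\lfloor D\kappa_k^{4k-2}\rfloor_2$.
2. Run $\mathrm{Block}(k,B,\kappa_k)$ on each of these intervals $B$.
3. In every round, combine the $k$ levels by (2).

---

Each recursive call meets the length requirement, because $\lfloor2^ix\rfloor_2=2^i\lfloor x\rfloor_2$. The mark of an interval can be drawn in its first round. RALE therefore stores $k$ experts and $\mathcal O(k\log T)$ scalars.

The following calculation, which takes $D=1$ and ignores logarithms, explains the exponent. Suppose the anchor falls behind by $\kappa\sqrt n$ on an interval of length $n$. A child of length $\lambda=n/\kappa^2$ is long enough to profit from this. Such children occupy a fraction $\sqrt{\mu/\lambda}$ of the time, so they collect about $\kappa^2\sqrt\mu\approx\sqrt{|B|}$, which is exactly the price of a new anchor. One expert thus covers a range $\kappa^4$ of time scales, compared with $\kappa^2$ under a fixed schedule.

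The next two theorems show that RALE is optimal (see Appendices A.3 and A.4).

**Theorem 2.** *For every base learner, sequence, interval $I\subseteq[T]$ and $h\in\mathcal H$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t\in I}\big(\hat\ell_t-\ell_t(h)\big)\le C\,(T/D)^{\frac1{4k}}(\ln T)^{3/2}\sqrt{D|I|}.$$

**Theorem 3.** *For every $k\ge1$,* $\;K_k^{\rm rand}\ge c\,k^{-3/2}\,(T/D)^{\frac1{4k}}$.

### 3.3 A Lower Bound for All Algorithms

Theorem 3 leaves open whether one could do much better by inspecting, merging or compressing experts, or by using no experts at all. To rule this out, we consider arbitrary algorithms that carry a bounded number of bits from one round to the next. They see each example in full and have unlimited computation. The round number and an unlimited random string are available for free.

The hard problem $\mathcal P(d,b,D)$ is set prediction with $d$ tasks and a label set $\mathcal Y$ of size $2^b$.

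- For each task, the learner outputs a singleton or all of $\mathcal Y$, possibly at random.
- A correct singleton costs $0$, the full set costs $1/2$, and a wrong singleton costs $1$. This is the reject-option loss of Chow (1970).
- An example consists of integer weights $\gamma(i)\ge0$ with $\frac1d\sum_i\gamma(i)\le1$ and $\frac1d\sum_i\gamma(i)^2\le D$, and a label for each task of positive weight.
- The loss is $\frac1d\sum_i\gamma(i)\,\mathrm{cost}(i)$. A comparator predicts a fixed singleton for each task.

**Theorem 4.** *Let $r>k\ge1$ be integers and $\delta=(r-k-\frac12)/r$. There is $d\le T$ such that the following holds for every $b\ge20rL$. The problem $\mathcal P(d,b,D)$ has a base learner that uses $S=d(b+4L)$ bits, but every randomized algorithm with at most $(k+\frac14)S$ bits has overhead at least*
$$\tfrac1{26}\,\delta^{3/2}\,(T/D)^{\frac1{4r-2}}.$$
*The choice $r=k+1$ gives $c\,k^{-3/2}(T/D)^{1/(4k+2)}$, and $r=2k+1$ gives $c\,(T/D)^{1/(8k+2)}$.*

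The proof is in Appendix A.5. The losses of this base learner take values in a finite set that does not depend on $b$. For large $b$, any ensemble of size $k$ therefore fits into $(k+\frac14)S$ bits together with its whole record of observed losses. So Theorem 4 covers ensembles too. Table 1 collects the exponents.

**Table 1:** Exponent of $T/D$ in the best overhead.

| | $k=1$ | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|---|
| Deterministic ensembles (exact) | $1/4$ | $1/6$ | $1/8$ | $1/(2k+2)$ |
| Randomized ensembles (exact) | $1/4$ | $1/8$ | $1/12$ | $1/(4k)$ |
| All algorithms with the memory of $k$ experts (lower bound) | $1/6$ | $1/10$ | $1/14$ | $1/(4k+2)$ |

**Corollary 1.** *Consider a method that applies to every base learner and either is an ensemble of size $k$ or uses at most $k+\frac14$ times the learner's memory. As $T\to\infty$:*

*(a) For $D=1$, interval regret $\sqrt{|I|}\,\mathrm{polylog}\,T$ requires $k=\Omega(\log T/\log\log T)$. An ensemble of this order attains $\mathcal O(\sqrt{|I|\log T})$.*

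*(b) For $\ln T\le D\le\sqrt T$, constant overhead requires $k=\Omega(\log T)$. An ensemble of this order attains it.*

*(c) For $D=1$ and fixed $\varepsilon\in(0,\frac12]$, interval regret $|I|^{(1+\varepsilon)/2}\,\mathrm{polylog}\,T$ requires $k=\Omega(\varepsilon^{-1}\log\log T)$.*

Part (c) matches the ensemble size of Lu and Hazan (2022).

### 3.4 Multi-model Conformal Prediction

In the setting of Hajihashemi and Shen (2024), each model $m\in[M]$ provides sets $C_\theta^m(X_t)$ that shrink as the miscoverage level $\theta$ grows. We take the set to be $\mathcal Y$ for $\theta\le0$ and empty for $\theta\ge1$. Let $\bar\alpha_t^m=\sup\{\theta:Y_t\in C_\theta^m(X_t)\}$. For a target $\alpha\in(0,1)$, the pair $(m,\theta)$ has pinball loss
$$\alpha(\bar\alpha_t^m-\theta)-\min\{0,\bar\alpha_t^m-\theta\}.$$

An action is a distribution over pairs with $\theta\in[0,1]$, and a comparator is a fixed pair. Projected gradient descent for each model (Zinkevich, 2003), combined by exponential weights with a decreasing rate (Cesa-Bianchi and Lugosi, 2006), satisfies (1) with $D=\mathcal O(\ln(2M))$. Experts that train their own models are also allowed, provided (1) holds.

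Coverage can be enforced by adding one scalar shift $\xi_t$ to all levels $\theta$, through a standard approachability argument (Blackwell, 1956). Let $err_t$ be the probability of miscoverage under the shifted distribution.

**Corollary 2.** *There is a choice of $\xi_t$, using $\mathcal O(\log T)$ scalars and no further experts, under which RALE keeps the bound of Theorem 2 for the pinball loss and satisfies*
$$\Big|\frac1{|I|}\sum_{t\in I}err_t-\alpha\Big|\le C\sqrt{\frac{\ln T}{|I|}}$$
*for every sequence, every interval $I$ and every realization of the lifetimes.*

Unlike the coverage bound for SAMOCP, this needs no smoothness condition on the weights.

## Conclusion

The optimal overhead of strong adaptivity with $k$ experts is $(T/D)^{1/(4k)}$ up to logarithmic factors, and for $k\ge2$ this exponent requires random lifetimes. In the worst case, arbitrary algorithms with the same memory can improve the exponent at most to $1/(4k+2)$.

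Whether they can improve it at all remains open. Theorem 2 bounds the expected regret on each interval for sequences fixed in advance, and we have not optimized its logarithmic factor or evaluated it experimentally. The lower bounds concern the ensemble size and memory of general methods. They do not exclude cheaper algorithms for particular problems.

## A Proofs

Every interval $I$ is a disjoint union of dyadic intervals with at most two of each length. The square roots of these lengths sum to at most $7\sqrt{|I|}$. It therefore suffices to prove the upper bounds in Theorems 1 and 2 for dyadic intervals. We also use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

### A.1 Proof of Lemma 1

Put $y_t^j=\langle p_t,v_t\rangle-v_t^j$ and $\Theta=\ln(kL(T+1))$. The choice of $p_t$ gives $\sum_{j,\eta}\eta\,u_t^{j,\eta}y_t^j=0$, so the total weight grows by exactly $kL$ in each round. Every weight thus stays in $[1,e^\Theta]$, which implies $\prod_{t\in I}(1+\eta y_t^j)\le e^\Theta$. Hence
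$$\sum_{t\in I}y_t^j\le\Theta/\eta+\eta|I|.$$
If $\sqrt{\Theta/|I|}\le1/2$, take the largest grid value $\eta\le\sqrt{\Theta/|I|}$. Otherwise the sum is at most $|I|\le2\sqrt{\Theta|I|}$. ∎

### A.2 Proof of Theorem 1, Deterministic Ensembles

**Upper bound.** Let $I$ be dyadic of length $n$. If $n$ is less than the shortest restart period, the regret is at most $n\le\sqrt{\rho Dn}$. Otherwise let $m$ be the longest period with $m\le n$. Then $n\le2\rho m$, and the experts with this period have total regret at most $(n/m)\sqrt{Dm}\le\sqrt{2\rho Dn}$ on $I$. Lemma 1 completes the bound.

**A lazy base learner.** The lower bounds for ensembles use a learner that does no more than (1) requires. Let $\mathcal H$ be a large finite set. An example is a loss vector $z\in[0,1]^{\mathcal H\cup\{0\}}$ with $z(0)=1/2$. An action is a rule that maps the example to a coordinate, and the comparators are the constant rules $h\in\mathcal H$. The *gain* of a coordinate is $1/2$ minus its loss.

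At age $n$, call a coordinate *admissible* if its gain is nonnegative and choosing it keeps the learner's regret at most $\sqrt{Dn}$. The lazy learner uses the rule that selects an admissible coordinate of smallest gain. A coordinate of largest gain is always admissible, so (1) holds on every sequence.

To *plant an episode* of rate $\Delta\in(0,1/2]$ on an interval $e$, we give a comparator $h_e$ gain $\Delta$ on $e$ and gain $-1/2$ elsewhere. Different episodes use different comparators. Unused comparators always have gain $-1/2$.

**Lemma 2.** *In round $t$, the gain of an expert of age $n$ is at most the largest rate $\Delta$ among episodes $e\ni t$ with $D/\Delta^2<n\le2|e|$. If there is no such episode, the gain is $0$.*

*Proof.* It suffices to show that the stated gain is admissible. Choosing it does not increase the regret against the episodes described, or against comparators whose current gain is negative. Any other comparator belongs to an episode with $n\le D/\Delta^2$ or $n>2|e|$. Its total gain over the expert's life is at most $n\Delta\le\sqrt{Dn}$ in the first case and is negative in the second. The expert's own total gain is nonnegative. ∎

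In particular, planting rate $1/2$ on $[D]$ shows that **every ensemble has overhead at least $1/2$.**

**Lower bound.** Let $N=\lfloor(T/D)^{1/(k+1)}/4\rfloor$. If $N=0$, the bound $1/2$ suffices. Otherwise put $n_j=D(4N)^{j+1}$ for $-1\le j\le k$, so that $n_k\le T$. Suppose the overhead is less than $\sqrt N$, and consider the run with no episodes.

For $0\le j\le k$, every interval $e\subseteq[T]$ of length $n_j$ must contain a round in which some expert has age in $(4n_{j-1},2n_j]$. If not, plant rate $\Delta=\sqrt{D/(4n_{j-1})}$ on $e$. By Lemma 2 and induction on the round, the run is unchanged through the end of $e$. Its regret on $e$ is then $n_j\Delta=\sqrt N\sqrt{Dn_j}$, contrary to assumption.

Choose such a round $t_k\le n_k$ for $j=k$. For $j=k,\dots,1$, choose such a round $t_{j-1}$ in $(t_j-n_{j-1},t_j]$. This interval lies in $[T]$ because $t_j>4n_{j-1}$. We have $0\le t_j-t_0\le2n_{j-1}$, so the expert found at $t_j$ is alive at $t_0$ with age in $(2n_{j-1},2n_j]$. These ranges are disjoint, so $k+1$ experts are alive at $t_0$, a contradiction. The overhead is therefore at least $\sqrt N\ge\frac14(T/D)^{1/(2k+2)}$. ∎

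### A.3 Proof of Theorem 2, Regret of RALE

Fix $h\in\mathcal H$. Write $R^j(E)=\sum_{t\in E}(v_t^j-\ell_t(h))$ and $\Lambda=2+3\sqrt{\ln T}$. A *level-$j$ block* is the interval $B$ of a call at level $j$. An *epoch* is the life of one of its anchors. For $j\ge2$, every epoch is a union of children.

**Lemma 3.** *On every child $J$ of a level-$j$ block,*
$$\pi_J\ge\Big(\sum_{t\in J}(a_t-v_t^{j-1})-3\sqrt{|J|\ln T}\Big)_+-\frac{|J|}T.$$

*Proof.* By (3), $1+u_{t+1}=(1+u_t)(1+\eta(a_t-v_t^j))$. If $u'$ is the weight after $J$, it follows that
$$\eta\pi_J\ge\ln(1+u')-\ln(1+T^{-2})\ge(\ln u')_+-T^{-2}.$$
Since $1/\eta\le2\sqrt{|J|}$, we have $T^{-2}/\eta\le|J|/T$. Moreover,
$$\ln u'\ge-2\ln T+\eta\sum_{t\in J}(a_t-v_t^{j-1})-\eta^2|J|.$$
This proves the claim when $\eta=\sqrt{\ln T/|J|}$. Otherwise $|J|\le4\ln T$, and the positive part in the claim is zero. ∎

The terms $|J|/T$ sum to at most $1$ over disjoint children.

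**Lemma 4.** *Let $B$ be a level-$j$ block.*

*(i) If $j\ge2$, and an interval $E\subseteq B$ starts at the beginning of an epoch and stops at the end of a child, then $R^j(E)\le\sqrt{D|E|}+1$.*

*(ii) $R^j(B)\le2\sqrt{D|B|}$.*

*(iii) For a child $J$, let $A_J=\sum_{t\in J}(a_t-\ell_t(h))$ be the regret of the anchor on $J$. Then*
$$\pi_J\ge\big(A_J-\Lambda\sqrt{D|J|}\big)_+-\frac{|J|}T,\qquad R^j(J)\le\min\big\{A_J,\Lambda\sqrt{D|J|}\big\}+\frac{|J|}T.\tag{4}$$

*Proof.* On an epoch ended by the profit rule, the anchor's regret is at most $\sqrt{D|B|}$ by (1), and the profit is at least this large. So $R^j\le0$ on that epoch. What remains of $E$ is an initial part of one epoch. There the anchor's regret is at most $\sqrt{D|E|}$ and the profit is at least $-1$. This proves (i).

Part (ii) follows from (i), or from (1) if $j=1$. For (iii), apply (ii) to the level-$(j-1)$ block $J$, substitute the result into Lemma 3, and use $R^j(J)=A_J-\pi_J$. ∎

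The main step handles intervals that begin in the middle of an epoch.

**Lemma 5.** *Let $B$ be a level-$j$ block with $j\ge2$ and parameter $\kappa$, and let $I\subseteq B$ be dyadic of length $n$. Condition on the marks drawn at higher levels and on the event that no marked interval of this call contains $I$. Then*
$$\mathbb E\,R^j(I)\le4L\Lambda\kappa\sqrt{Dn}.$$

*Proof.* The interval $I$ is a union of children, each of length at least $\mu$. By (4), $R^j(I)\le\Lambda n\sqrt{D/\mu}+1$, which suffices if $n<2\kappa^2\mu$.

Assume now that $n\ge2\kappa^2\mu$, and put $\lambda=\lfloor n/(2\kappa^2)\rfloor_2$. Since $n\le|B|\le2\kappa^4\mu$,
$$\frac n{4\kappa^2}<\lambda\le\frac n{2\kappa^2},\qquad1\le\frac\lambda\mu\le\kappa^2.\tag{5}$$
Cut $I$ into dyadic *cells* of length $\lambda$. They are proper subintervals of $I$, so the conditioning does not affect their marks. Each is marked with the same probability $q\ge\sqrt{\mu/\lambda}/L$.

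Let $I'$ be the intersection of $I$ with the epoch that contains its first round. By Lemma 4(i), $R^j(I\setminus I')\le\sqrt{Dn}+1$. For a cell $Q$, let $A_Q$ be the regret that the anchor of $I'$ would have on $Q$ if it were never retired. Define
$$X=\Lambda\lambda\sqrt{D/\mu},\qquad x_Q=\min\big\{(A_Q-\Lambda\sqrt{D\lambda})_+,\,X\big\}.$$
Call $Q$ *eligible* if its first round lies in $I'$ and no marked interval strictly contains it.

*Step 1: the regret on $I'$.* Apply (4) to the children in $I'$, setting aside the terms $|J|/T$. A child with $|J|\ge\lambda$ contributes at most $\Lambda|J|\sqrt{D/\lambda}$.

Group the shorter children by their cells, all of which are eligible. Each group contributes at most $X$. If its cell $Q$ lies entirely in $I'$, the group also contributes at most $A_Q$, and hence at most $\Lambda\sqrt{D\lambda}+x_Q$. At most one cell lies only partly in $I'$. Therefore
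$$R^j(I')\le\Lambda n\sqrt{D/\lambda}+X+1+\sum_{Q\text{ eligible}}x_Q.\tag{6}$$

*Step 2: the marked cells.* A cell that is both eligible and marked is a child contained in $I'$. By (4), its profit is at least $x_Q-|Q|/T$. Every other child $J$ of the epoch has profit at least $-|J|/T$.

When the last eligible marked cell begins, the epoch has not ended, so its total profit is below $\sqrt{D|B|}$. That last cell has $x_Q\le X$. Hence, in every realization,
$$\sum_{Q\text{ eligible and marked}}x_Q\le\sqrt{D|B|}+1+X.\tag{7}$$

*Step 3: all eligible cells.* The sequence is fixed and the base learner is deterministic. So $x_Q$ is determined by the starting time of the anchor of $I'$, which is settled before $I$ begins. The eligibility of $Q$ is determined by the marks of larger intervals and by the run before $Q$. Neither uses the mark of $Q$. Thus the expectation of the left side of (7) equals $q\,\mathbb E\sum_{Q\text{ eligible}}x_Q$.

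By (5) and $|B|\le2\kappa^4\mu$,
$$\Lambda n\sqrt{D/\lambda}\le2\Lambda\kappa\sqrt{Dn},\qquad\frac{\sqrt{D|B|}+1}q\le2L\sqrt{\frac{D|B|\lambda}\mu}\le2L\kappa\sqrt{Dn},$$
$$X\le\frac Xq\le L\Lambda\frac\lambda\mu\sqrt{D\lambda}\le L\Lambda\kappa\sqrt{Dn}.$$
Substituting into (6) and adding the bound for $I\setminus I'$ gives
$$\mathbb E\,R^j(I)\le(3+2\Lambda+2L+2L\Lambda)\,\kappa\sqrt{Dn}.$$
The lemma follows because $L\ge2$ and $\Lambda\ge5$. ∎

**Completing the proof.** Let $I$ be dyadic of length $n$. Suppose first that $I$ is longer than the level-$k$ blocks. Then it is a union of at most $2\kappa_k^2$ of them, and Lemma 4(ii) gives $R^k(I)\le3\kappa_k\sqrt{Dn}$.

Otherwise let $j^*$ be the lowest level at which a block contains $I$. Let $\kappa_j$ be the parameter of the level-$j$ block containing the first round of $I$, so that $\kappa_k\le\dots\le\kappa_1$. If $j^*=1$, then $n\le D\kappa_1^2$ and $R^1(I)\le n\le\kappa_1\sqrt{Dn}$. For $j\ge2$, the event $j^*=j$ says that a level-$j$ block contains $I$ and none of its marked intervals does. This is the situation of Lemma 5, so
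$$\mathbb E\,R^{j^*}(I)\le4L\Lambda\sqrt{Dn}\;\mathbb E\,\kappa_1.$$

For $i\ge1$, a fixed round lies in a child of length $2^i\mu$ with probability at most $2^{-i/2}/L$. Consequently
$$\mathbb E\,\kappa_{j-1}\le\Big(1+\frac1L\sum_{i=1}^L2^{\frac i{4j-6}-\frac i2}\Big)\mathbb E\,\kappa_j.$$
The factor equals $2$ for $j=2$. For $j\ge3$ it is at most $1+L^{-1}\sum_{i\ge1}2^{-i/3}\le1+4/L$. Since $k\le L$, we obtain $\mathbb E\,\kappa_1\le2e^4\kappa_k$.

Finally, Lemma 1 holds in every realization and for all levels at once. The master therefore adds at most $C\sqrt{n\ln T}$ to $R^k(I)$ or $R^{j^*}(I)$. ∎

### A.4 Proof of Theorem 3, Randomized Ensembles

We use the lazy learner of Appendix A.2. Let $\Gamma=32k$ and $N=\lfloor(T/D)^{1/(2k)}/\Gamma\rfloor$. If $N=0$, the general bound $1/2$ suffices. Otherwise define, for $j\in[k]$,
$$m_j=8DN(\Gamma N)^{2j-2},\qquad n_j=Nm_j,\qquad\Delta_j=\sqrt{D/(2m_j)}.$$
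Then $n_k\le T$ and $\Delta_1\le1/4$. For $j<k$, we have $2n_j\le m_{j+1}$ and $\Delta_{j+1}\le\Delta_j/2$.

**The sequence.** A level-$j$ episode has rate $\Delta_j$ and consists of $N$ *pieces* of length $m_j$. For $j\ge2$, each piece begins with a level-$(j-1)$ episode, which fits in the first half of the piece. Plant one level-$k$ episode on $[n_k]$, together with all its descendants.

Let $F$ be the first half of a uniformly random level-$1$ piece, so that $|F|=4DN$. Let $G_j$ be the event that, in some round of $F$, no live expert has age in $(m_j,2n_j]$. These $k$ age ranges are disjoint.

**Case 1: with probability at least $1/2$, no $G_j$ occurs.** Fix a value of $F$ for which this holds. When no $G_j$ occurs, all $k$ experts have age greater than $m_1=2|F|$ throughout $F$.

Now plant an additional episode of rate $1/2$ on $F$. Its comparator has negative total gain over the life of any such expert, so it imposes no new constraint. Its gain on $F$ exceeds all other rates, so these experts do not select it. With the same random bits, the run is therefore unchanged through $F$ on this event, and the regret on $F$ is at least $(\frac12-\Delta_1)|F|\ge|F|/4$.

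On the complementary event the regret is nonnegative, since the new comparator has zero loss on $F$. The overhead is at least $\frac18\sqrt{|F|/D}=\sqrt N/4$.

**Case 2: $\Pr(G_j)\ge1/(2k)$ for some $j$.** Suppose $G_j$ occurs, and consider the second half of the level-$j$ piece containing $F$. No expert has age in $(2m_j,2n_j]$ there, since it would have had age in $(m_j,2n_j]$ throughout $F$. Only episodes of level at least $j$ are active in this half. By Lemma 2, every expert gains at most $\Delta_j/2$ per round. Put $\beta_j=m_j\Delta_j$. On this half the ensemble has regret at least $\beta_j/4$ against the comparator of the level-$j$ episode.

The ensemble can gain more than $\Delta_j$ in a round only inside lower-level episodes. Let $W_j$ be the sum of length times rate over a level-$j$ episode and its descendants, with $W_0=0$. We have $W_j=N(\beta_j+W_{j-1})$ and $\beta_{j+1}=\Gamma N\beta_j$. By induction, $W_j\le2N\beta_j$ and $W_{j-1}\le\beta_j/(16k)$.

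The piece containing $F$ is uniform among the level-$j$ pieces. Some level-$j$ episode therefore has expected regret at least
$$N\Big(\frac{\beta_j}{8k}-W_{j-1}\Big)\ge\frac{N\beta_j}{16k}\ge\frac{\sqrt N}{23k}\sqrt{Dn_j}.$$

By the union bound, one of the two cases holds. The theorem follows from $N\ge(T/D)^{1/(2k)}/(64k)$. ∎

### A.5 Proof of Theorem 4, All Algorithms

**Lemma 6.** *For $d\le T$, the problem $\mathcal P(d,b,D)$ has a base learner that uses $d(b+4L)$ bits.*

*Proof.* For each task, run a weighted version of the majority vote of Boyer and Moore (1991). Store a label $\sigma$ and an integer $x\ge0$, initially $0$. At age $t$, output $\{\sigma\}$ with probability $p_t=\min\{1,x_{t-1}/\sqrt{Dt}\}$, and output $\mathcal Y$ otherwise.

On receiving weight $\gamma_t$ and label $y_t$, put $s_t=1$ if $y_t=\sigma$ and $s_t=-1$ otherwise. Set $x_t=|x_{t-1}+s_t\gamma_t|$, and replace $\sigma$ by $y_t$ if $x_{t-1}+s_t\gamma_t<0$. Nothing changes when $\gamma_t=0$. The counters are at most $T^2$, so the labels, counters and age fit in the stated memory.

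Fix a label $y$, and let $s_t(y)=1$ if $y_t=y$ and $s_t(y)=-1$ otherwise. Consider the quantity that equals $x$ when $\sigma=y$ and $-x$ otherwise. It increases by $\gamma_t$ when $y_t=y$, and decreases by at most $\gamma_t$ in any other round. Hence $\sum_{t\le n}\gamma_ts_t(y)\le x_n$.

Let $\psi_t(x)=\max_{|p|\le1}\big(px-\sqrt{Dt}\,p^2/2\big)$. This function is even in $x$, is nonincreasing in $t$, and vanishes at $0$. Its derivative is $(Dt)^{-1/2}$-Lipschitz, and $\psi_t'(x_{t-1})=p_t$. Thus
$$\psi_t(x_t)\le\psi_{t-1}(x_{t-1})+p_ts_t\gamma_t+\frac{\gamma_t^2}{2\sqrt{Dt}}.$$
Summing over $t$ and using $x_n\le\psi_n(x_n)+\sqrt{Dn}/2$ gives
$$\sum_{t\le n}\gamma_t\big(s_t(y)-p_ts_t\big)\le\frac{\sqrt{Dn}}2+\sum_{t\le n}\frac{\gamma_t^2}{2\sqrt{Dt}}.$$
The left side is twice the weighted regret on this task against $\{y\}$. The average of $\gamma_t^2$ over the tasks is at most $D$, so the total regret is at most $\frac34\sqrt{Dn}$. ∎

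For the lower bound, let $\Gamma=\lceil8/\delta\rceil$ and let $N_1,\dots,N_r$ be positive integers. Starting from $\gamma_1=D$ and $n_0=0$, define
$$\gamma_{j+1}=\Gamma N_j\gamma_j,\qquad m_j=\gamma_j^2/D,\qquad n_j=N_j(m_j+n_{j-1}).$$
Each $m_j$ is an integer dividing $m_{j+1}$. By induction, $n_j\le2N_jm_j\le m_{j+1}$.

**Lemma 7.** *Suppose $n_r\le T$, $d=m_r$ and $b\ge20rL$. For every algorithm with at most $(k+\frac14)S$ bits, there are $j\in[r]$, a sequence, a comparator and an interval of length $n_j$ on which the expected regret is at least $\frac\delta6\sqrt{N_j}\sqrt{Dn_j}$.*

*Proof. The sequence.* A *level-$j$ sweep* of $Y\in\mathcal Y^d$ lasts $m_j$ rounds. Each round presents the next $d/m_j$ tasks, with weight $\gamma_j$ and labels from $Y$. These examples are allowed, since $\gamma_j/m_j\le1$ and $\gamma_j^2/m_j=D$.

A *level-$j$ episode* draws an independent uniform *secret* $Y\in\mathcal Y^d$. It then repeats the following $N_j$ times: a new level-$(j-1)$ episode, followed by a level-$j$ sweep of $Y$. Level-$0$ episodes are empty. The sequence consists of one level-$r$ episode, padded with rounds of zero weight.

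Let $f_j$ be the expected fraction of tasks on which the algorithm outputs the correct singleton in a uniformly chosen level-$j$ sweep.

*The memory constraint.* Choose independent uniform indices $i_j\in[N_j]$. Descend from the top episode by entering, at each level $j\ge2$, subepisode number $i_j$. Let $Y_r,\dots,Y_1$ be the secrets on this path, and let $\tau$ be the first round of sweep $i_1$ in the level-$1$ episode reached. From time $\tau$ on, the labels of $Y_j$ first appear in sweep $i_j$ of its episode. That sweep is uniform among all level-$j$ sweeps.

Let $Z$ count the correct singletons in these $r$ sweeps, so that $\mathbb EZ=d\sum_jf_j$. Condition on the path, on all other secrets, and on the algorithm's random string, including the bits used to sample its sets.

For each fixed memory content, run the algorithm from time $\tau$ with that content. Order the $rd$ labels of $Y_1,\dots,Y_r$ by their first appearance from $\tau$ on. The prediction for each label is a function of earlier labels, so it is a correct singleton with conditional probability at most $2^{-b}$. The probability of at least $x$ correct singletons is therefore at most $2^{rd-bx}$.

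The actual run is one of at most $2^{(k+1/4)S}$ such runs. Hence $\Pr(Z\ge x)\le2^{(k+1/4)S+rd-bx}$, and integration gives
$$\mathbb EZ\le\frac{(k+\frac14)S+rd+2}b\le\Big(k+\frac14\Big)d+\frac{5rLd}b\le\Big(k+\frac12\Big)d.$$
So $f_j\le(k+\frac12)/r=1-\delta$ for some $j$.

*The regret.* Let $W_j$ be the sum of $\frac1d\sum_i\gamma(i)$ over all rounds of a level-$j$ episode, with $W_0=0$. Then $W_j=N_j(\gamma_j+W_{j-1})$. By induction, $W_j\le2N_j\gamma_j$ and $W_{j-1}\le\delta\gamma_j/4$.

On a level-$j$ episode, compare the algorithm with the episode's secret. This comparator has zero loss on its own sweeps and loss at most $W_{j-1}$ on each subepisode. On average, the algorithm loses at least $\gamma_j(1-f_j)/2$ per level-$j$ sweep. Some level-$j$ episode therefore has expected regret at least
$$N_j\Big(\frac{\delta\gamma_j}2-W_{j-1}\Big)\ge\frac{\delta N_j\gamma_j}4\ge\frac\delta6\sqrt{N_j}\sqrt{Dn_j},$$
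where we used $Dn_j\le2N_j\gamma_j^2$. The secrets are independent of the algorithm's random string, so some fixed choice of them gives the same bound. ∎

To prove the theorem, take every $N_j$ equal to $N=\lfloor(T/D)^{1/(2r-1)}/\Gamma\rfloor$. If $N\ge1$, then $n_r\le D(\Gamma N)^{2r-1}\le T$. Since $\Gamma\le9/\delta$, we also have $N\ge\frac\delta{18}(T/D)^{1/(2r-1)}$, and Lemma 7 gives the claim.

If $N=0$, the claimed overhead is below $3/26$. In that case take $d=D$ and present one level-$1$ sweep of a random secret. The expected regret on these $D$ rounds is at least $D/2$, so the overhead is at least $1/2$. ∎

### A.6 Proof of Corollary 1

The lower bounds in (a) and (b) follow from Theorem 4 with $r=2k+1$. The upper bounds follow from Theorem 1 with $k=\lceil\ln T/\ln\ln T\rceil$ and $k=L$, respectively.

For (c), suppose the regret is at most $A|I|^{(1+\varepsilon)/2}$, where $1\le A\le\mathrm{polylog}\,T$. Take $D=1$ and $r=2k+1$, so that $\delta=1/2$ and $\Gamma=16$. Choose recursively $N_j=\lfloor(24A)^4m_j^{2\varepsilon}\rfloor+1$. Then
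$$An_j^{\varepsilon/2}\le2AN_j^{1/4}m_j^{\varepsilon/2}<\sqrt{N_j}/12$$
for every $j$. By Lemma 7, we must have $T<n_r\le m_{r+1}$.

On the other hand, $m_1=1$ and $m_{j+1}\le A'm_j^{1+4\varepsilon}$ with $A'=1024(24A)^8$. Hence
$$\ln T<\ln m_{r+1}\le\frac{e^{4\varepsilon r}\ln A'}{4\varepsilon},$$
which gives $r\ge(1-o(1))\ln\ln T/(4\varepsilon)$. ∎

### A.7 Proof of Corollary 2, Coverage

Put $g_t=err_t-\alpha$. Run the master (2) on the three gains $g_t\xi_t$, $g_t$ and $-g_t$, converting a gain $y\in[-1,1]$ into the loss $(1-y)/2$. Let $p_t^0,p_t^+,p_t^->0$ be its weights. Choose $\xi_t$ to be $(p_t^--p_t^+)/p_t^0$, clipped to $[-1,1]$.

The master's gain is $g_t(p_t^0\xi_t+p_t^+-p_t^-)$, and it is never positive:

- If no clipping occurs, the second factor is zero.
- If $\xi_t$ is clipped to $1$, the second factor is negative. All sets are empty, so $g_t>0$.
- If $\xi_t$ is clipped to $-1$, the second factor is positive. All sets equal $\mathcal Y$, so $g_t<0$.

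Lemma 1 now bounds both $\sum_{t\in I}g_t\xi_t$ and $|\sum_{t\in I}g_t|$ by $C\sqrt{|I|\ln T}$. The second bound is the coverage claim.

The quantity $\mathbb I[Y_t\notin C_\theta^m(X_t)]-\alpha$ is a subgradient of the pinball loss at $\theta$. By convexity, the shift increases the loss in round $t$ by at most $g_t\xi_t$. RALE itself runs on the unshifted losses, so the first bound and Theorem 2 give the regret claim. ∎
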